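# Can Similar Data Remove the Condition Number from the Communication Cost of Decentralized Nonconvex-Nonconcave Minimax Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms converge linearly on minimax problems that satisfy the two-sided Polyak-Łojasiewicz (PL) condition. We determine how much communication this requires when local computation is unrestricted. Let $L$ be the smoothness constant, $\mu$ the PL constant, $\delta$ the second-order dissimilarity of the local losses, and $D$ the network diameter. For PL minimization and for strongly-convex-strongly-concave problems, local computation replaces $L$ by $\delta$. We show that this principle fails for two-sided PL problems.

For zero-respecting algorithms on a line graph, reducing the duality gap from $\Delta$ to a small $\epsilon$ takes
$$
\Theta\Big(D\,\frac{\log(\Delta/\epsilon)}{\log(\mu/\delta)}\Big)\ \text{ rounds if }\delta\le\frac{\mu}{100},\qquad
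\Theta\Big(D\,\frac{\delta L}{\mu^2}\log\frac\Delta\epsilon\Big)\ \text{ rounds if }\delta\ge C_\star\mu,
$$
where $C_\star$ is an absolute constant. Changing $\delta$ by a constant factor therefore changes the optimal cost by a factor of order $L/\mu$.

## 1 Introduction

Robust training and AUC maximization on distributed data lead to the problem
$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\qquad f^{(k)}=\frac1n\sum_{i=1}^n f_i^{(k)}. \tag{1}
$$
Worker $k$ holds $f^{(k)}$ and communicates with its neighbors in a connected graph of diameter $D$. We assume that $f$ is $\mu$-PL in each variable, so it need not be convex in $x$ or concave in $y$. Y. Zhang et al. (2023) proved that (1) can be solved in $O((D+\kappa^3/(1-\lambda)^2)\log(1/\epsilon))$ communication rounds, where $\kappa=L/\mu$ and $1-\lambda$ is the spectral gap of the mixing matrix. They gave no lower bound.

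The usual way to save communication is to compute more between rounds. This works when the data are similar, in the sense that each $f^{(k)}-f$ is $\delta$-smooth with $\delta\ll L$. The number of rounds is then governed by $\delta/\mu$ alone for strongly convex minimization, strongly-convex-strongly-concave problems, and PL minimization. On one machine, two-sided PL problems can be solved with $\tilde O(\kappa^2)$ gradients, which suggests about $(\delta/\mu)^2$ rounds. So we ask: *can similar data and local computation remove the condition number from the communication complexity of (1)?*

The difficulty is that one player's progress relies on an accurate response from the other. The coupling between the players, which is common to all workers, can amplify a small error in that response. A lower bound faces its own obstacle. In the usual hard instances, one player is stuck while the other works through a long chain of coordinates, but under the two-sided PL condition a player can be stuck only at a global best response.

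### 1.1 Contributions

The answer is yes below a threshold $\delta\asymp\mu$ and no above it.

- We prove a lower bound of $\Omega(D\delta L\mu^{-2}\log(\Delta/\epsilon))$ rounds on a line graph for $\delta\ge C_\star\mu$, with any number of local steps. This is the main result. Even at $\delta=C_\star\mu$, the cost is linear in $\kappa$.
- We match this bound with an algorithm that uses $O(\kappa^2\log(\Delta/\epsilon))$ local gradients per worker. Without a similarity assumption, the optimal number of rounds is therefore $\Theta(D\kappa^2\log(\Delta/\epsilon))$.
- For $\delta\le\mu/100$, we give an algorithm whose number of rounds is optimal and independent of $L$. Its local computation is finite but may be exponential in the dimension.

## 2 Related Works

### 2.1 Minimax Optimization

Yang et al. (2020) proved linear convergence of alternating gradient descent ascent under the two-sided PL condition. J. Zhang et al. (2020) introduced smoothed gradient descent ascent (GDA), and Yang et al. (2022) analyzed it under a one-sided PL condition. Our first algorithm uses their iteration and potential function. Chen et al. (2022) obtained $\tilde O(\kappa^2)$ gradient complexity for two-sided PL problems and asked for lower bounds.

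Our construction uses the zero-chain method of Carmon et al. (2020) and the geometrically decreasing scales of Yue et al. (2023). Delaying each link of one player's chain by a chain of the other player is an idea of Li et al. (2021) and S. Zhang et al. (2021). Pan and Li (2026) proved the tight single-machine bound for nonconvex-PL problems. These minimax lower bounds impose no PL condition on the minimizing player and do not consider similarity.

### 2.2 Decentralized Optimization

Shamir et al. (2014) exploited similarity through the gradient correction that we use. Arjevani and Shamir (2015) proved lower bounds for convex minimization, and Scaman et al. (2017) split a chain between distant parts of a network. Under similarity, the optimal dependence is $\sqrt{\delta/\mu}$ for strongly convex minimization and $\delta/\mu$ for strongly-convex-strongly-concave problems (Beznosikov et al., 2021; Kovalev et al., 2022). The constant $L$ also disappears for convex-concave problems (Zhou et al., 2024) and for nonconvex minimization (Patel et al., 2022).

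Bai et al. (2024) gave nearly tight bounds for decentralized PL minimization without similarity. Shen et al. (2024) applied smoothed GDA to federated two-sided PL problems. Communicating only when the iterate has moved far enough is in the spirit of lazy aggregation (Chen et al., 2018).

## 3 Preliminaries

A function is $L$-smooth if its gradient is $L$-Lipschitz. Write $z=(x,y)$ and
$$
g(x)=\max_y f(x,y),\qquad h(y)=\min_x f(x,y),\qquad \operatorname{Gap}(z)=g(x)-h(y).
$$

**Assumption 1 (two-sided PL).** The extrema above are attained, $f$ has a saddle point with value $f^*$, and for all $z$,
$$
\|\nabla_xf(z)\|^2\ge2\mu\,(f(z)-h(y)),\qquad \|\nabla_yf(z)\|^2\ge2\mu\,(g(x)-f(z)).
$$

**Assumption 2 (smoothness).** Every $f_i^{(k)}$ is $L$-smooth.

**Assumption 3 (similarity).** Every $f^{(k)}-f$ is $\delta$-smooth.

Assumption 3 always holds with $\delta=2L$. Assumption 1 gives $h\le f^*\le g$ and $\operatorname{Gap}(z)\le\|\nabla f(z)\|^2/(2\mu)$.

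Algorithms start at the origin, know $L,\mu,\delta$ and a bound $\Delta\ge\operatorname{Gap}(0)$, and must output a point with $\operatorname{Gap}\le\epsilon$. In one round, neighbors exchange arbitrary messages. Between rounds, each worker may evaluate its own losses and their gradients any finite number of times.

**Definition 1.** An algorithm, possibly randomized, is *zero-respecting* if a worker queries or outputs a point with a nonzero coordinate only when that coordinate is nonzero in some earlier gradient that the worker computed or could have received.

This class contains the usual gossip, gradient-tracking, variance-reduced and local-update methods, including those of Y. Zhang et al. (2023).

Let $K\ge2$, and let $D_0$ be the largest distance between two disjoint sets that each contain at least $K/3$ workers. Then $1\le D_0\le D$, and $D_0\ge D/3$ on a line graph.

## 4 Decentralized Minimax Optimization Algorithms

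In both algorithms worker 1 does the local updates. To *synchronize at $\bar z$*, it sends $\bar z$ down a shortest-path tree and collects $\nabla f(\bar z)$. This takes at most $2D$ rounds. It then works with the model
$$
\hat f(z)=f^{(1)}(z)+\langle\nabla f(\bar z)-\nabla f^{(1)}(\bar z),z\rangle+\text{const}.
$$
The constant does not affect the algorithms, and we choose it so that $\hat f(\bar z)=f(\bar z)$. Assumption 3 gives
$$
\|\nabla\hat f(z)-\nabla f(z)\|\le\delta\|z-\bar z\|,\qquad|\hat f(z)-f(z)|\le\tfrac\delta2\|z-\bar z\|^2. \tag{2}
$$
Both algorithms run in stages. A stage receives $z_0=(x_0,y_0)$ with $\operatorname{Gap}(z_0)\le\Delta$ and returns a new point with a smaller bound.

### 4.1 Lazy Smoothed GDA

**Algorithm 1 (one stage).** Let $\beta=1/(256\kappa)$, $\eta=1/(1024L)$ and $\theta=\sqrt{\beta\mu\Delta/8}$. Set $(x,y,u)=(x_0,y_0,x_0)$, synchronize at $\bar z=z_0$, and repeat:

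1. If $\delta\|(x,y)-\bar z\|>\theta/200$, synchronize at $\bar z=(x,y)$.
2. Set $d_u=2L(u-x)$, $d_x=\nabla_x\hat f(x,y)-d_u$ and $d_y=\nabla_y\hat f(x,y)$.
3. Set $\mathcal R=(\|d_x\|^2+\|d_y\|^2+\beta\|d_u\|^2)^{1/2}$. If $\mathcal R\le\theta$, return $(x,y)$ and the bound $\Delta/2$.
4. Update $(x,y,u)\leftarrow(x-\eta d_x,\ y+\eta d_y/4,\ u-\eta\beta d_u)$.

### 4.2 Local Trust-Region Minimax

The second algorithm solves the model game on a trust region by exhaustive search. It searches only in the span of observed gradients, so it is zero-respecting.

**Algorithm 2 (one stage).** Let $\varrho=3\sqrt{\Delta/\mu}$ and $e=\delta\Delta/\mu$. Synchronize at $z_0$ and set $V_x=\{0\}$, $V_y=\{0\}$.

1. Let $\mathcal X$ be the closed ball of radius $\varrho$ about $x_0$ in $x_0+V_x$, and define $\mathcal Y$ likewise.
2. Choose finite nets $N_x\subset\mathcal X$ and $N_y\subset\mathcal Y$. Make them fine enough that, on $\mathcal X\times\mathcal Y$, rounding one or both variables to the nets changes $\hat f$ by at most $e$ and $\nabla\hat f$ by at most $\delta\varrho/2$. A sufficient mesh can be computed from $L$ and $\|\nabla f(z_0)\|$.
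3. Evaluate $\hat f$ and $\nabla\hat f$ on $N_x\times N_y$. Enlarge the subspaces $V_x,V_y$ to contain these partial gradients. If either grew, return to step 1.
4. Return $x^+\in\arg\min_{N_x}\max_{N_y}\hat f$, $y^+\in\arg\max_{N_y}\min_{N_x}\hat f$, and the bound $50e$.

The subspaces can grow at most $d_x+d_y$ times, where $d_x,d_y$ are the dimensions in (1).

## 5 Convergence Rate

All proofs are in the appendices.

### 5.1 Convergence Rate of Algorithm 1

Define
$$
F(x,y,u)=f(x,y)+L\|x-u\|^2,\qquad \Psi(y,u)=\min_xF,\qquad \tilde g(u)=\min_x\{g(x)+L\|x-u\|^2\},
$$
and the potential $\mathcal V=F-2\Psi+2\tilde g-f^*$.

**Proposition 1.** Under Assumptions 1–3, $\mathcal V\ge0$ everywhere and $\mathcal V\le3\Delta$ at the start of a stage. Every update decreases $\mathcal V$ by at least $\eta\mathcal R^2/64$.

**Theorem 1.** Under Assumptions 1–3, for $\epsilon\le\Delta/2$, Algorithm 1 reaches $\operatorname{Gap}\le\epsilon$ in
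$$
O\Big(D\Big(1+\frac{\delta L}{\mu^2}\Big)\log\frac\Delta\epsilon\Big)
$$
rounds. Each worker evaluates $\nabla f^{(k)}$ at most $O(\kappa^2\log(\Delta/\epsilon))$ times.

### 5.2 Convergence Rate of Algorithm 2

**Theorem 2.** Under Assumptions 1–3 with $0<\delta\le\mu/100$, one stage of Algorithm 2 returns a point with $\operatorname{Gap}\le50(\delta/\mu)\Delta$. Hence it reaches $\operatorname{Gap}\le\epsilon$ in
$$
O\Big(D\Big\lceil\frac{\log(\Delta/\epsilon)}{\log(\mu/\delta)}\Big\rceil\Big)
$$
rounds.

**Remark 1.** PL minimization has no such threshold. Synchronize at $x_0$ and descend to a stationary point $x^+$ of $\hat f+\delta\|\cdot-x_0\|^2$. By (2), $f(x_0)-f(x^+)\ge\frac\delta2\|x^+-x_0\|^2\ge\|\nabla f(x^+)\|^2/(18\delta)$. So $O(1+\delta/\mu)$ synchronizations halve the error, for every $\delta$.

## 6 Lower Bound

**Theorem 3.** There is an absolute constant $C_\star$ with the following properties.

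**(a)** Let $C_\star\mu\le\delta\le2L$ and $\epsilon\le\Delta/C_\star$. There is an instance satisfying Assumptions 1–3 and $\operatorname{Gap}(0)\le\Delta$ on which every zero-respecting algorithm needs
$$
\Omega\Big(D_0\,\frac{\delta L}{\mu^2}\log\frac\Delta\epsilon\Big)\ \text{rounds}.
$$

**(b)** Let $0<\delta\le\mu\le L/6$ and $\epsilon\le(\delta/(12\mu))^5\Delta$. The same holds with the bound $\Omega\big(D_0\log(\Delta/\epsilon)/\log(12\mu/\delta)\big)$.

Both bounds also hold for every deterministic algorithm whose total number of oracle calls is bounded independently of the dimension. In that case the instance depends on the algorithm.

**Corollary 1.** On a line graph, in the parameter ranges of Theorem 3, Algorithm 2 is optimal among zero-respecting algorithms for $\delta\le\mu/100$, and Algorithm 1 is optimal for $\delta\ge C_\star\mu$. The number of rounds per halving of the gap is $O(D)$ at $\delta=\mu/100$ and $\Omega(D\kappa)$ at $\delta=C_\star\mu$.

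**Remark 2.** In the instance for (a), each player must advance $\Theta(\kappa)$ *counters* to reduce the gap by a constant factor. The next counter becomes visible only after the opponent has passed a signal through a *relay* of $\Theta(\delta/\mu)$ links. Only these links differ between workers.

Three devices keep a waiting player from being stuck. First, it can enlarge its last counter, which acts as a *challenge* and lowers its score until the opponent answers through the relay. Second, the payoff ignores the score of a player who is far ahead. Third, a player who has advanced to a smaller scale answers all earlier challenges automatically.

## 7 Conclusion

For two-sided PL problems, similarity removes the condition number from the communication complexity when $\delta\le\mu/100$, and it fails to do so when $\delta\ge C_\star\mu$. Our bounds match up to constant factors in both regimes. We have not located the transition inside this constant-factor window, and the lower bound does not cover randomized algorithms that are not zero-respecting. It also remains open whether Theorem 2 can be achieved with polynomial local computation.

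## Appendix A. Analysis of Algorithm 1

**Proof of Proposition 1.** We have $\mathcal V=(F-\Psi)+(\tilde g-\Psi)+(\tilde g-f^*)\ge0$. At the start of a stage, $F$ and $\tilde g$ are at most $g(x_0)$, while $\Psi$ and $f^*$ are at least $h(y_0)$. So $\mathcal V\le3\Delta$.

The problems defining $\Psi$ and $\tilde g$ are $L$-strongly convex. Their minimizers $x^\circ(y,u)$ and $\tilde x(u)$ are therefore $\sqrt5$-Lipschitz and $2$-Lipschitz, respectively, and
$$
\nabla\Psi=\big(\nabla_yf(x^\circ,y),\,2L(u-x^\circ)\big),\qquad\nabla\tilde g=2L(u-\tilde x).
$$
Hence $F,\Psi,\tilde g$ are smooth with constants $5L,7L,6L$, and $\mathcal V$ is $32L$-smooth.

Let $a=\nabla_xF$ and $b=\nabla_yf(x,y)$ be the exact versions of the directions $d_x,d_y$. Put $\mathcal R_*^2=\|a\|^2+\|b\|^2+\beta\|d_u\|^2$. Then
$$
\nabla\mathcal V=\big(a,\ \ b-2\nabla_yf(x^\circ,y),\ \ d_u+4L(x^\circ-\tilde x)\big).
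$$
Strong convexity gives $L\|x-x^\circ\|\le\|a\|$, so $\|\nabla_yf(x^\circ,y)-b\|\le\|a\|$. Using $\tilde g\ge\Psi$ and Assumption 1,
$$
\tfrac L2\|x^\circ-\tilde x\|^2\le g(x^\circ)+L\|x^\circ-u\|^2-\tilde g(u)\le g(x^\circ)-f(x^\circ,y)\le\frac{(\|a\|+\|b\|)^2}{2\mu}.
$$
The derivative of $\mathcal V$ along $(-a,b/4,-\beta d_u)$ is therefore at most
$$
-\|a\|^2-\tfrac14\|b\|^2+\tfrac12\|a\|\|b\|-\beta\|d_u\|^2+4\beta\sqrt\kappa\,\|d_u\|(\|a\|+\|b\|).
$$
The third term is at most $\frac12\|a\|^2+\frac18\|b\|^2$. The last is at most $\frac\beta2\|d_u\|^2+\frac1{16}(\|a\|^2+\|b\|^2)$. So the derivative is at most $-\mathcal R_*^2/16$.

By (2) and step 1, $\|(d_x-a,d_y-b)\|\le\theta/200$, which is below $\mathcal R/200$ whenever an update occurs. Also $\|(\nabla_x\mathcal V,\nabla_y\mathcal V)\|\le4\mathcal R_*$. The derivative along the actual direction is thus at most $-\mathcal R_*^2/16+\mathcal R_*\mathcal R/50\le-\mathcal R^2/32$. That direction has norm at most $\mathcal R$, so $\mathcal V$ decreases by at least $\eta\mathcal R^2/32-16L\eta^2\mathcal R^2=\eta\mathcal R^2/64$. ∎

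**Proof of Theorem 1.** Over the updates of a stage, $\sum\eta\mathcal R^2\le192\Delta$ and each $\mathcal R>\theta$. So there are at most $192\Delta/(\eta\theta^2)=O(\kappa^2)$ updates, and the path of $(x,y)$ has length at most $192\Delta/\theta$. Consecutive synchronization points are more than $\theta/(200\delta)$ apart. Their number is therefore $1+O(\delta\Delta/\theta^2)=O(1+\delta L/\mu^2)$.

At termination $\mathcal R_*\le2\theta$. Since $\nabla_xf=a+d_u$,
$$
\operatorname{Gap}\le\frac{\|\nabla f\|^2}{2\mu}\le\frac{\mathcal R_*^2}{\beta\mu}\le\frac\Delta2 .
$$
Running $\lceil\log_2(\Delta/\epsilon)\rceil$ stages proves the theorem. ∎

## Appendix B. Analysis of Algorithm 2

**Proof of Theorem 2.** Consider the final subspaces, and let $\Pi$ be the projection onto $V_x$. By (2) and the stopping rule, on $\mathcal X\times\mathcal Y$,
$$
|\hat f-f|\le9e,\qquad\|(I-\Pi)\nabla_xf\|^2\le(2\delta\varrho)^2=36\delta e\le\mu e. \tag{3}
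$$

*Continuous approximate best responses.* Fix $y\in\mathcal Y$. Follow $\dot x=-\Pi\nabla_xf(x,y)$ from $x_0$ until the first time that
$$
f(x,y)\le\max\{h(y)+e,\ f^*-\Delta\}. \tag{4}
$$
Until then, and while $x\in\mathcal X$, Assumption 1 and (3) give $\|\Pi\nabla_xf\|^2\ge\mu(f-h(y))\ge\mu e$. Along such a path, a decrease of $f$ by $s$ requires length at most $2\sqrt{s/\mu}$.

Since $f(x_0,y)\le f^*+\Delta$, the length is at most $2\sqrt{2\Delta/\mu}<\varrho$. So the flow stops in finite time at a point $X(y)\in\mathcal X$. The map $X$ is continuous, because $h$ is continuous (it is finite and weakly concave) and $f$ decreases at a positive rate whenever (4) holds with equality.

Symmetrically, there is a continuous map $Y:\mathcal X\to\mathcal Y$ with
$$
f(x,Y(x))\ge\min\{g(x)-e,\ f^*+\Delta\}. \tag{5}
$$

*The search region contains a good point.* By Brouwer's theorem there is $(\bar x,\bar y)$ with $\bar x=X(\bar y)$ and $\bar y=Y(\bar x)$. By (4), $f(\bar x,\bar y)\le f^*+e$. Then (5) gives $g(\bar x)\le f^*+2e$.

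*The output is almost as good.* By (3), the choice of nets and the definition of $x^+$,
$$
f(x^+,Y(x^+))\le\min_{N_x}\max_{N_y}\hat f+10e\le g(\bar x)+20e\le f^*+22e<f^*+\Delta.
$$
Now (5) gives $g(x^+)\le f^*+23e$. Symmetrically $h(y^+)\ge f^*-23e$, so the gap is at most $46e$. Each stage uses one synchronization. ∎

## Appendix C. Proof of Theorem 3

Auxiliary symbols in this appendix are independent of those in the algorithms.

### C.1 From chains to rounds

Give each coordinate a rank in $\{0,\dots,T\}$, and let $\mathcal Z_t$ be the space of points supported on ranks at most $t$. We call $f=f_0+\sum_{t=1}^T\Lambda_t$ a *chain with links $\Lambda_t$* if, for all $t<T$ and $z\in\mathcal Z_t$,
$$
\nabla f_0(z)\in\mathcal Z_t,\qquad\nabla\Lambda_{t+1}(z)\in\mathcal Z_{t+1},\qquad\nabla\Lambda_{t'}(z)\in\mathcal Z_t\quad(t'\ne t+1).
$$
Take disjoint sets $\mathcal W_1,\mathcal W_2$, each of at least $K/3$ workers, at distance $D_0$. Let $\mathcal W_1$ own the odd links and $\mathcal W_2$ the even links. A worker in $\mathcal W_i$ receives $f_0$ plus $K/|\mathcal W_i|\le3$ times the sum of its group's links. All other workers receive $f_0$. The local functions then average to $f$. Let every sample loss equal its worker's function.

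**Lemma 1.** After fewer than $(T-1)D_0$ rounds, the output of a zero-respecting algorithm lies in $\mathcal Z_{T-1}$. For a deterministic algorithm with at most $Q$ oracle calls, there are matrices $O_x,O_y$ with orthonormal rows such that, on the losses $f^{(k)}(O_xx,O_yy)$, its output satisfies $(O_xx,O_yy)\in\mathcal Z_{T-1}$.

**Proof.** Define $t(k,i)$ for worker $k$ after $i$ rounds as follows. Take the maximum of $t(\cdot,i-1)$ over $k$ and its neighbors, or $0$ if $i=0$. Add one if $k$ owns the next link.

A new value arises only in the group that owns the corresponding link, and it needs $D_0$ rounds to reach the other group. So $t(k,i)<T$ for $i<(T-1)D_0$. No worker owns two consecutive links, so $\nabla f^{(k)}$ maps $\mathcal Z_{t(k,i)}$ into itself. The first claim follows by induction.

For the second claim, add $Q+1$ dimensions to each variable, count the output as a query, and choose the rows rank by rank. Once the rows of rank at most $t$ are fixed, simulate all local computations with $t(k,i)\le t$, treating coordinates of higher rank as zero. These computations receive messages only from each other, and their oracle answers involve only the fixed rows. Choose all later rows orthogonal to their queries. The simulation is then the true execution. ∎

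This embedding preserves Assumptions 1–3 and the gap.

### C.2 Building blocks

Fix integers $1\le m\le M$ and $S\ge3$. The construction has a parameter $r\ge1$, which is fixed in Lemma 4 as an absolute constant. We write $C_0$ for absolute constants independent of $r$, and $C$ for constants that depend only on $r$. Neither depends on $m$, $M$ or $S$.

Write $t_\pm=\max\{\pm t,0\}$, coordinatewise for vectors. Define
$$
\sigma(t)=\begin{cases}0,&t\le0,\\2t^2,&0\le t\le\frac12,\\1-2(1-t)^2,&\frac12\le t\le1,\\1,&t\ge1,\end{cases}\qquad\tilde\sigma(t)=\sigma(t+\tfrac12).
$$
Then $\sigma\le\tilde\sigma$, $\sigma(t)\le2t_+^2$, $\sigma(\frac14)=\frac18$, and
$$
\tilde\sigma'\ge1\ \text{ on }[-\tfrac14,\tfrac14],\qquad(\sigma')^2\ge1-\sigma\ \text{ on }[\tfrac14,\infty). \tag{6}
$$

A *relay* has an input $p\in\mathbb R$ and a state $v\in\mathbb R^{2m}$. For $p>0$ put $\zeta_i=\sqrt{2m}\,v_i/p$ and $\zeta_0=1$. The cost of the relay is
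$$
H(p,v)=p_-^2+\|v_-\|^2+\frac{p_+^2}{2m}\sum_{i=1}^{2m}\Big[1-\sigma(\zeta_i)+\tfrac12\sigma(\zeta_{i-1})\big(1-\tilde\sigma(\zeta_i)\big)\Big].
$$
Its output is $q(v)=\|(v_{m+1},\dots,v_{2m})_+\|$. Let $\chi(v)=(1-128\,q(v)^2)_+^2$. The unanswered part of a challenge $b\in\mathbb R$ is
$$
E(b,p,v)=b_+^2\,\chi(v/b)\,\big(2-\tilde\sigma(p/b)\big).
$$
Throughout, a product whose prefactor vanishes is zero.

We use three facts. A bound on a second derivative means a bound on the local Lipschitz constant of the gradient.

- **(S1)** If $\psi\ge0$ is $C$-smooth, then $\|\nabla\psi\|^2\le2C\psi$.
- **(S2)** Let $\Gamma$ be a product of at most two of $\sigma,\tilde\sigma,\chi$, applied to blocks of a vector $w$. On $t>0$, the function $\Gamma(w/t)$ has first derivatives $O(1/t)$ and second derivatives $O(1/t^2)$. This is because each factor varies only where its scalar argument, or $q$ of its argument, is bounded. Hence $t_+^2\Gamma(w/t)$ and $\sigma(t)\Gamma(w/t)$ are $C_0$-smooth, with gradients $O(t_+)$ and $O(1)$, respectively.
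- **(S3)** Let $\psi_1,\psi_2\ge0$ be $C$-smooth, and let $\vartheta$ be a fixed function on $[0,1]$ with Lipschitz derivative. Then $(\psi_1+\psi_2)\,\vartheta(\psi_1/(\psi_1+\psi_2))$ is $O(C)$-smooth. Indeed, the outer function has bounded first derivatives and second derivatives $O(1/(\psi_1+\psi_2))$, so the chain rule and (S1) apply.

**Lemma 2.** The functions $H$ and $E$ are nonnegative and $C_0$-smooth. Moreover:

1. $H$ is nonincreasing in each $v_i$, and $H-p_-^2\le C_0m\|\nabla_vH\|^2$.
2. $E$ is nonincreasing in $p$ and in each $v_i$, and $\partial_bE\ge b\,\chi(v/b)$ for $b>0$.
3. $E\le C_0\big(|\partial_pE|^2+\|\nabla_vE\|^2+H\big)$.

**Proof.** Put $t=p/\sqrt{2m}$. By (S2), $E$ is $C_0$-smooth, and each term of the sum in $H$ is $C_0$-smooth in $(t,v_{i-1},v_i)$. Each $v_i$ occurs in at most two summands and $2mt^2=p^2$. So the sum is $C_0$-smooth in $(p,v)$, and so is any partial sum of its terms.

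(1) The case $p\le0$ is immediate. For $p>0$,
$$
-\partial_{v_i}H\ge2(v_i)_-+\tfrac t2\big[\sigma'(\zeta_i)+\sigma(\zeta_{i-1})\tilde\sigma'(\zeta_i)\big]\ge0 .
$$
In particular $\|v_-\|\le\|\nabla_vH\|$. Let $\pi$ be the average of $1-\sigma(\zeta_i)$, so that the last term of $H$ is at most $\frac32p^2\pi$. If every $\zeta_i\ge\frac14$, the smallest one gives $|\partial_{v_i}H|\ge\frac t2\sqrt\pi$ by (6). Otherwise the first $\zeta_i<\frac14$ gives $|\partial_{v_i}H|\ge t/16$. In both cases $p^2\pi\le C_0m\|\nabla_vH\|^2$.

(2) Monotonicity is clear. The factor $\chi(v/b)$ is nondecreasing in $b$. With $s=p/b$, the derivative of $b^2(2-\tilde\sigma(s))$ in $b$ is $b\,[4-2\tilde\sigma(s)+s\tilde\sigma'(s)]\ge b$.

(3) We may assume $b>0$ and $\chi:=\chi(v/b)>0$. Then $E\le2b^2\chi$ and $q(v)^2<b^2/128$.

- If $p\le-b/4$, then $H\ge b^2/16$.
- If $p\ge b/4$, the terms with $i>m$ give $H\ge p^2/2-2q(v)^2\ge b^2/64$.
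- If $|p|\le b/4$ and $\chi\ge\frac14$, then $|\partial_pE|\ge b\chi\ge b\sqrt\chi/2$.
- If $\chi<\frac14$, then $q(v)\ge b/16$ and $\|\nabla_vE\|\ge512\,q(v)\sqrt\chi\ge b\sqrt\chi$. ∎

### C.3 The game

Each player has $MS$ counters $a_j\in\mathbb R$ and $MS$ relays $(p_j,v_j)$. Write $x=(a,p,v)$ and $y=(a',p',v')$. These variables are rescaled in C.5.

Index $j$ belongs to level $\ell(j)=\lceil j/M\rceil$. Let $a_{[\ell]}$ be the vector of counters in level $\ell$, and put $s_\ell=2^{-\ell}$ and $\tau_j=s_{\ell(j)}/\sqrt M$. Define clipped counters and the remaining work by
$$
\hat a_{[\ell]}=\Big(1-\sigma\Big(\frac{\|a_{[\ell]}\|}{rs_\ell}-2\Big)\Big)a_{[\ell]},\qquad\xi_j=\frac{\hat a_j}{\tau_j},\qquad P(x)=\sum_j\tau_j^2\big(1-\sigma(\xi_j)\big).
$$
Then $\|\hat a_{[\ell]}\|\le3rs_\ell$, and $a\mapsto\hat a$ is $7$-Lipschitz. Level $\ell$ is *unclipped* if $\|a_{[\ell]}\|<2rs_\ell$. In that case $\hat a_{[\ell]}=a_{[\ell]}$ in a neighborhood.

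The challenges $b_j$ of $x$ against $y$, and the gates $\gamma_j\in[0,1]$, are
$$
\omega_\ell=\sigma\Big(\frac{8P(y)}{s_\ell^2}-1\Big),\qquad b_j=\omega_{\ell(j)}\hat a_j,\qquad
\gamma_j=\sigma(\xi_j)-\omega_{\ell(j)}\,\sigma\Big(\frac{b_j}{\tau_j}\Big)\chi\Big(\frac{v_j'}{b_j}\Big),
$$
with $\gamma_0=1$. With $B=15000$, the *score* $A(x,y)$ is defined by
$$
G=\sum_j\tau_j^2\Big[1-\sigma(\xi_j)+\tfrac12\gamma_{j-1}\big(1-\tilde\sigma(\xi_j)\big)\Big],\qquad
\alpha=\sum_jE(b_j,p_j',v_j'),\qquad A=G+\frac{BG^2}{G+\alpha}.
$$
We write $P',G',\alpha',A'$ for the same quantities with $x$ and $y$ exchanged.

Finally, let $\phi(u)=\sigma((100u-1)/98)$ and
$$
\Phi(A,A')=(A+A')\,\phi\Big(\frac A{A+A'}\Big)-A',\qquad
U(x)=\|a_-\|^2+\sum_\ell\big(\|a_{[\ell]}\|-rs_\ell\big)_+^2+\sum_jH(p_j,v_j).
$$
The game is
$$
f(x,y)=\Phi(A,A')+U(x)-U(y). \tag{7}
$$
Since $\phi(1-u)=1-\phi(u)$, we have $f(y,x)=-f(x,y)$.

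**Properties of the score.** Let $\bar G(x)$ be $G$ with $\gamma_j$ replaced by $\sigma(\xi_j)$ for $j\ge1$, and put $\bar A(x)=(B+1)\bar G(x)$.

- $P\le G\le\frac32P$ and $P\le A\le\bar A(x)\le C_0P$.
- $1\le\partial A/\partial G\le B+1$ and $\partial A/\partial\alpha=-BG^2/(G+\alpha)^2$.
- $\bar G-G\le\sum_j(b_j)_+^2\chi(v'_j/b_j)\le\alpha$, so $\bar A(x)-A\le C_0\alpha$.
- If $\omega_\ell>0$, then $s_\ell^2<8P'$. Hence $\alpha\le2\|b\|^2\le CP'$.
- $A$ is nonincreasing in each $\hat a_j$ and $\omega_\ell$, and nondecreasing in each coordinate of $p'$, $v'$ and $\hat a'$.

Since $\tau_{j+1}\le\tau_j$, differentiating $G$ also gives
$$
-\partial_{\hat a_j}A\ge-\partial_{\hat a_j}G\ge\tfrac12\tau_j\big[\sigma'(\xi_j)+\gamma_{j-1}\tilde\sigma'(\xi_j)\big]. \tag{8}
$$

**Properties of $\Phi$.** With $u=A/(A+A')$, the partial derivatives are
$$
\Phi_1=\phi+(1-u)\phi'\in[0,4],\qquad\Phi_2=\phi-1-u\phi'\in[-4,0].
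$$
We set both to zero when $A=A'=0$. Otherwise:

- $\Phi_1\ne0$ implies $A'<99A$, and $\Phi_2\ne0$ implies $A<99A'$.
- $A\ge A'$ implies $\Phi_1\ge\frac12$.
- $A\le72A'$ implies $|\Phi_2|\ge\phi(1/73)>0$.

For $u\le\frac12$ we have $\phi\le\Phi_1^2/2$, and $\phi=0$ for $u\le\frac1{100}$. Together with the second property, this gives
$$
0\le\Phi+A'\le50\,\Phi_1^2A. \tag{9}
$$

**Best responses.** Let $x^\star$ have $a_j=\tau_j$, $p=0$ and $v=0$. Then $P(x^\star)=U(x^\star)=0$ and $A(y,x^\star)=\bar A(y)$. By (9), $x^\star$ minimizes $f(\cdot,y)$ for every $y$. So $(x^\star,x^\star)$ is a saddle point, and
$$
h(y)=-\bar A(y)-U(y),\qquad\operatorname{Gap}(x,y)\ge P(x),\qquad\operatorname{Gap}(0)\le C_0. \tag{10}
$$

### C.4 Smoothness and the two-sided PL condition

**Lemma 3.** The functions $A$ and $f$ are $C$-smooth. Moreover, $\|\nabla_aA\|^2\le C_0P$.

**Proof.** Split $G$ and $\alpha$ by levels, assigning the term with $\gamma_j$ to the level of $j$, and the term with $\gamma_0$ to level 1. First regard $\hat a,b,p',v'$ and $s_\ell\omega_\ell$ as independent variables.

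Each term of $G$ is $\tau_j^2$ times a function of $(\hat a_j,\hat a_{j+1},b_j,v'_j)/\tau_j$ and $\omega_\ell$. By (S2), this function has bounded first and second derivatives. The weights $\tau_j^2$ of a level sum to $s_\ell^2$. So the level-$\ell$ part of $G$ has gradient $O(s_\ell)$ and second derivative $O(1)$. By Lemma 2, the level-$\ell$ part of $\alpha$ has gradient $O(rs_\ell)$ and second derivative $O(1)$.

The clipping map at level $\ell$ has first derivative at most $7$ and second derivative at most $C/s_\ell$. It follows that $P$ is $C$-smooth. The function $\omega_\ell$ is locally constant unless $P(y)\in[s_\ell^2/8,s_\ell^2/4]$, and there $\|\nabla P(y)\|\le Cs_\ell$ by (S1). Hence $s_\ell\omega_\ell$ and $b_{[\ell]}$ also have first derivatives at most $C$ and second derivatives at most $C/s_\ell$.

By the chain rule, each level contributes a second derivative bounded by $C$. At any point, at most one $\omega_\ell$ fails to be locally constant. Every other level depends locally only on its own variables and on $a_{[\ell+1]}$. So $G$ and $\alpha$ are $C$-smooth. Two applications of (S3) handle $A$ and $\Phi(A,A')$, and $U$ is $C_0$-smooth.

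For fixed $y$, the vector $b$ is linear in $\hat a$. The same argument then shows that $A$ is a nonnegative $C_0$-smooth function of $\hat a\in\mathbb R^{MS}$. The last claim follows from (S1) and the Lipschitz bound on clipping. ∎

**Lemma 4.** If $r$ is a sufficiently large absolute constant, then everywhere
$$
f(x,y)-h(y)\le C\,\mathcal G^2,\qquad\text{where }\ \mathcal G^2=M\|\nabla_af\|^2+\|\nabla_pf\|^2+m\|\nabla_vf\|^2 .
$$

**Proof.** By (10),
$$
f-h(y)=(\Phi+A')+(\bar A(y)-A')+U(x). \tag{11}
$$

*Step 1: relay costs.* Let $\mathcal H=\sum_jH(p_j,v_j)$. Then $\nabla_{p,v}f=\nabla_{p,v}\mathcal H+\Phi_2\nabla_{p,v}A'$. Both summands are nonpositive in every $v$-coordinate, and in every coordinate $p_j<0$. No cancellation occurs in these coordinates, so Lemma 2(1) gives
$$
\mathcal H\le C\mathcal G^2. \tag{12}
$$

*Step 2: answering the opponent.* We claim that
$$
\Phi_2^2\,\alpha'\le C\mathcal G^2. \tag{13}
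$$
Assume $\Phi_2\ne0$. Then $\alpha'\le CP\le CA'\le CG'$, so $|\partial A'/\partial\alpha'|\ge1/C$. The function $G'$ is nondecreasing in $v$ and independent of $p$. Therefore
$$
|\Phi_2|\,\|\nabla_v\alpha'\|\le C\|\nabla_vf\|,\qquad|\Phi_2|\,\|\nabla_p\alpha'\|\le C\big(\|\nabla_pf\|+\|\nabla_p\mathcal H\|\big).
$$
Both right sides are at most $C\mathcal G$, by (S1) and (12). Summing Lemma 2(3) over $j$ proves (13).

*Step 3: the penalty on large counters.* The function $x\mapsto\bar A(y)-A(y,x)$ is nonnegative, $C$-smooth, and at most $C_0\alpha'$. By (S1) and (13), $|\Phi_2|\,\|\nabla_aA'\|\le C\mathcal G$. With Lemma 3,
$$
\|\nabla_aU\|^2\le C\mathcal G^2+C_0\Phi_1^2P. \tag{14}
$$
We have $\partial_{a_j}U=\nu_{\ell(j)}a_j-2(a_j)_-$, where $\nu_\ell=2(1-rs_\ell/\|a_{[\ell]}\|)_+$. These two terms never have opposite signs. Hence $r^2\sum_\ell\nu_\ell^2s_\ell^2\le\|\nabla_aU\|^2$, and the first two terms of $U$ sum to at most $\|\nabla_aU\|^2$.

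Define $\Gamma_\ell=\sqrt M\,\|\nabla_{a_{[\ell]}}f\|+\nu_\ell s_\ell$. Then
$$
\sum_\ell\Gamma_\ell^2\le C\mathcal G^2+\frac{C_0}{r^2}\,\Phi_1^2P. \tag{15}
$$

*Step 4: advancing a counter or raising a challenge.* We claim that
$$
\Phi_1^2P\le C\mathcal G^2. \tag{16}
$$
Assume $\Phi_1>0$. For $j$ in an unclipped level $\ell$,
$$
\partial_{a_j}f=\Phi_1\partial_{a_j}A+\Phi_2\partial_{a_j}A'-2(a_j)_-+\nu_\ell a_j,
$$
and the first three terms are nonpositive. Therefore
$$
\sqrt M\,\big(\Phi_1|\partial_{a_j}A|+2(a_j)_-\big)\le\max\{1,\xi_j\}\,\Gamma_\ell. \tag{17}
$$
In every case below except the last, we show that
$$
\Phi_1^2P\le C_0\sum_\ell\Gamma_\ell^2. \tag{18}
$$
The constants $C_0$ in (15) and (18) do not depend on $r$. We fix $r$ so large that these two inequalities imply (16).

Let $\ell_*$ be the first level that is clipped or contains some $\xi_j<\frac14$, with $\ell_*=S+1$ if there is none. Let $P_\ell$ be the contribution of level $\ell$ to $P$. If $\ell<\ell_*$ and $P_\ell>0$, the smallest $\xi_j$ in the level lies in $[\frac14,1)$. By (6), $P_\ell\le s_\ell^2\sigma'(\xi_j)^2$, so (8) and (17) give $\Phi_1^2P_\ell\le4\Gamma_\ell^2$. This proves (18) if the levels before $\ell_*$ carry at least half of $P$.

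Otherwise $P\le3s_*^2$, where $s_*=s_{\ell_*}$. If level $\ell_*$ is clipped, then $\nu_{\ell_*}\ge1$ and $\Gamma_{\ell_*}\ge s_*$, which gives (18). If it is unclipped, let $j$ be its first index with $\xi_j<\frac14$.

- If $\xi_j\le-\frac14$, then (17) gives $\Gamma_{\ell_*}\ge s_*/2$.
- If $|\xi_j|\le\frac14$ and $\gamma_{j-1}\ge\frac1{16}$, then (6), (8) and (17) give $\Gamma_{\ell_*}\ge\Phi_1s_*/32$.

In both cases (18) follows.

It remains to treat a closed gate, meaning $\gamma_i<\frac1{16}$ for $i=j-1\ge1$. Since $\xi_i\ge\frac14$, the definition of $\gamma_i$ gives $\omega_{\ell(i)}\chi(v'_i/b_i)\ge\frac1{16}$. By Lemma 2(2), $\partial_{a_i}\alpha\ge a_i/256$.

If $\alpha\le BG$, then $|\partial A/\partial\alpha|\ge B/(B+1)^2$, so $|\partial_{a_i}A|\ge a_i/C_0$. Apply (17) at $i$ and use $\max\{1,\xi_i\}\le4\xi_i$. This gives $\Phi_1s_*\le C_0\Gamma_{\ell(i)}$, and (18) follows.

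Finally, suppose $\alpha>BG$, so that $A\le2G\le3P$. Since $\omega_{\ell(i)}>0$, we have $P\le3s_*^2\le24P'$. Hence $A\le72P'\le72A'$ and $|\Phi_2|\ge\phi(1/73)$. If $\alpha'\le G'$ held, we would get
$$
A'\ge BP'/2\ge BA/144>99A,
$$
which contradicts $\Phi_1>0$. So $\alpha'>G'\ge P/24$, and (16) follows from (13).

*Step 5: conclusion.* By (9) and (16), the first term of (11) is at most $C\mathcal G^2$. By (12), (14) and (16), so is $U(x)$.

The middle term vanishes if $A=A'=0$. Otherwise, if $A\le A'$, then $|\Phi_2|\ge\frac12$ and the term is at most $C_0\alpha'\le C\mathcal G^2$. If $A>A'$, then $\Phi_1\ge\frac12$ and the term is at most $C_0P'\le C_0P\le C\mathcal G^2$. ∎

By antisymmetry, Lemma 4 also holds for the maximizing player.

### C.5 Proof of Theorem 3(a)

*The game is a chain.* Let $T=mM(S-1)$. For both players, give $a_j$ and $p_j$ rank $(j-1)m$, and give $v_{j,i}$ rank $(j-1)m+\min\{i-1,m\}$. Replace ranks above $T$ by $T$. For $t=(j-1)m+i\le T$ with $1\le i\le m$, let $\Lambda_t$ be the term
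$$
\frac{(p_j)_+^2}{4m}\,\sigma(\zeta_{j,i})\big(1-\tilde\sigma(\zeta_{j,i+1})\big)
$$
of $U(x)$, minus the corresponding term of $U(y)$.

Let $z\in\mathcal Z_t$, where $t<T$ and $(j-1)m\le t<jm$. All counters in level $\ell(j)+1$ vanish for both players. Hence $P,P'\ge s_{\ell(j)}^2/4$, and $\omega_{\ell(j)}=1$ in both scores. The outputs of both relays with index $j$ are zero, so $\gamma_j=0$. All later gates and challenges are zero because their counters are zero.

Since $\sigma'(0)=0$, the partial derivatives of $f$ vanish in all counters and relays with index greater than $j$. Clipping does not change this, because its Jacobian on a level is a linear combination of the identity and $a_{[\ell]}a_{[\ell]}^\top$.

Within relay $j$, the terms involving $q(v_j)^2$, $\|(v_j)_-\|^2$ and $\sigma$ have zero derivative in a zero coordinate. Such a coordinate can get a nonzero derivative only through $\tilde\sigma$, and only if it is the first coordinate or its predecessor is positive. So the only term that leaves $\mathcal Z_t$ is $\Lambda_{t+1}$, and its gradient lies in $\mathcal Z_{t+1}$.

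*Scaling.* Use $(a/\sqrt M,\ p,\ v/\sqrt m)$ as the actual variable of each player. Then $\mathcal G=\|\nabla_xf\|$, so Lemma 4 gives Assumption 1 with a positive absolute constant. By Lemma 3, $f$ is $CM$-smooth.

The links do not involve the counters. By the proof of Lemma 2, the sum of the odd links and the sum of the even links are each $C_0m$-smooth. So each $f^{(k)}-f$ is $C_0m$-smooth.

Multiply the instance by a constant so that its PL constant is $\mu$. For an absolute constant $C_1$, the local functions are now $C_1\mu M$-smooth and have dissimilarity at most $C_1\mu m$. Choose
$$
M=\Big\lfloor\frac L{C_1\mu}\Big\rfloor,\qquad m=\Big\lfloor\frac\delta{2C_1\mu}\Big\rfloor .
$$
These satisfy $1\le m\le M$ when $C_\star\ge2C_1$.

The rescaling $f\mapsto c^2f(\cdot/c)$ preserves $L,\mu,\delta$, and we use it to make $\operatorname{Gap}(0)=\Delta$. On $\mathcal Z_{T-1}$ all counters in level $S$ vanish. By (10), the gap there is at least $4^{-S}\Delta/C_0$.

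Take the largest $S$ for which this exceeds $\epsilon$. For large $C_\star$ we have $S\ge3$ and $S=\Theta(\log(\Delta/\epsilon))$. By Lemma 1, the number of rounds is at least
$$
(T-1)D_0=\Omega\Big(D_0\,\frac{\delta L}{\mu^2}\log\frac\Delta\epsilon\Big). \qquad∎
$$

### C.6 Proof of Theorem 3(b)

This part is a standard quadratic chain, as in Arjevani and Shamir (2015). Let $\vartheta=\delta/(12\mu)$ and
$$
f(x,y)=2\mu\Big[(x_0-1)^2+\sum_{t=1}^T(x_t-\vartheta x_{t-1})^2\Big]-\frac\mu2y^2 .
$$
Give $x_t$ rank $t$ and $y$ rank $0$, and take $\Lambda_t=-4\mu\vartheta x_{t-1}x_t$.

The Hessian of $f^{(k)}-f$ has absolute row sums at most $12\mu\vartheta=\delta$. The local functions are $6\mu$-smooth. The function $f$ is $\mu$-strongly convex in $x$, with minimizer $x_t=\vartheta^t$. So $x_T=0$ implies $\operatorname{Gap}\ge\frac14\vartheta^{2T}\operatorname{Gap}(0)$.

Rescale so that $\operatorname{Gap}(0)=\Delta$, and take the largest $T$ with $\frac14\vartheta^{2T}\Delta>\epsilon$. The assumption on $\epsilon$ gives $T\ge2$, and maximality gives $\log(\Delta/\epsilon)\le7(T-1)\log(1/\vartheta)$. Lemma 1 completes the proof. ∎
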